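\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bD}{\mathbb{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Feedback Stabilization of Heat Equations\\ with Infinitely Many Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

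\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation on $\R^d$, $d\geq 2$, with a real potential $V$ and finitely many scalar inputs. A potential of size $|x|^{-2}$ can create infinitely many unstable modes, which form a discrete linear ensemble system accumulating at the continuous spectrum. We show that if $|V(x)|\leq M/(1+|x|^2)$, then finitely many actuators, supported in any prescribed open set and driven by a static linear feedback of the full state, make the equation asymptotically stable in a polynomially weighted $L^2$ space. The weight depends on $M$, and we find the least number of actuators for that weight. The decay rate is sharp: a bounded, nonnegative, radially nonincreasing potential admits such a feedback, for some polynomial weight, only if it is $O(|x|^{-2})$. Under a H\"older condition on the derivative of the nonlinearity, the same construction stabilizes steady states of semilinear heat equations whose linearization obeys the inverse-square bound, against perturbations that are small in weighted norms. For example, the regular radial steady states of $\partial_t y=\Delta y+e^y$ in dimensions $5\leq d\leq 9$ have infinite Morse index and are locally stabilized by a single actuator.
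\end{abstract}

\section{Introduction}

The usual way to stabilize a parabolic equation with finitely many inputs is to split off finitely many unstable modes, place their poles, and rely on a spectral gap for everything else. Ensemble control theory shows that the first step is not always needed. Chen \cite{Chen} and Bosnich and Chen \cite{BC} proved that one common input can stabilize infinitely many unstable scalar systems, provided that the poles and the input coefficients decay geometrically, at compatible rates. Such decay looks exceptional for a population of separate devices. It is, however, what scale invariance produces. Schr\"odinger operators with a sufficiently attractive inverse-square tail have infinitely many eigenvalues, with a logarithmic counting function \cite{KS}, and these operators arise on linearizing the supercritical Lane--Emden and Gelfand equations at their radial solutions \cite{JL,GNW}. In this paper, we show that such equilibria can be stabilized by finitely many actuators confined to an arbitrarily small region.

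\subsection{Problem formulation}

Let $d\geq 2$ and $\jx:=(1+|x|^2)^{1/2}$. For $\ell\in\R$, let $L^2_\ell$ be the space of functions on $\R^d$ with finite norm $\|w\|_\ell:=\|\jx^\ell w\|_{L^2}$. We identify its dual with $L^2_{-\ell}$ through the bilinear pairing $\langle\phi,w\rangle:=\int\phi w$. Given a bounded real function $V$, consider
\begin{equation}\label{eq:open}
\partial_t w=Aw+Bu,\qquad A:=\Delta+V,\qquad Bu:=\sum_{i=1}^m u_ib_i,
\end{equation}
on the state space $X:=L^2_\ell$. The domain of $A$ is $D:=\{w\in X\mid \Delta w\in X\}$, and the \textit{actuators} $b_i\in X$ are real functions. We write $B^\top\phi:=(\langle\phi,b_i\rangle)_{i=1}^m$. A \textit{feedback} is a map $Kw=(\langle k_i,w\rangle)_{i=1}^m$ with real $k_i\in L^2_{-\ell}$. The $k_i$ are not required to have compact support. Setting $u=Kw$ gives the closed-loop system
\begin{equation}\label{eq:closed}
\partial_t w=Tw,\qquad T:=A+BK.
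\end{equation}

\begin{definition}
System \eqref{eq:closed} is \textbf{stable} in $L^2_\ell$ if $\sup_{t\geq0}\|e^{tT}\|_{\mathcal B(X)}<\infty$. It is \textbf{asymptotically stable} if, in addition, $\|e^{tT}w_0\|_\ell\to0$ for every $w_0\in X$.
\end{definition}

\begin{remark}
If $V$ tends to zero at infinity, then $0$ lies in the essential spectrum of $T$ for all $B$ and $K$. Exponential stability is therefore impossible, and nonlinear stability does not follow from the usual linearization principle.
\end{remark}

\subsection{Literature review}

Stabilization by spectral decomposition goes back to Triggiani \cite{Tri}; for semilinear parabolic equations on bounded domains, see \cite{CT,BT,PR}. Exponential stabilization with finitely many bounded actuators requires the unstable part to be finite dimensional \cite[Chapter 5]{CZ}, and a related obstruction for continuum ensembles is given in \cite{SW}. On the whole space, the free heat equation is exponentially stabilizable only from thick, and hence unbounded, control sets \cite{HWW,AM}. Inverse-square potentials have been studied in control theory as local singularities in bounded domains. There, Ervedoza \cite{Erv} showed that above the Hardy constant, controls supported away from the singularity cannot stabilize the regularized equations uniformly. We will see that no such restriction on the constant appears when the inverse-square behavior occurs at infinity. The instability of the uncontrolled Lane--Emden steady states below the Joseph--Lundgren exponent is due to Gui, Ni and Wang \cite{GNW}. We are not aware of an earlier result that stabilizes a steady state of infinite Morse index of a semilinear heat equation with finitely many inputs.

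\subsubsection{Results from the prior work}

The closest work concerns the ensemble $\dot x_n=a_nx_n+b_nu$, $n\in\N$, with $a_n>0$ and $b_n\neq0$. A positive sequence $(c_n)$ is said to uniformly exponentially decay if $c_j/c_i\leq Cq^{j-i}$ for all $j\geq i$, with $q<1$. We recall the case where the state space is the space of square-summable sequences.

\begin{theorem}[\cite{BC}, extending \cite{Chen}]\label{thm:prior}
Suppose that $\sup_n a_{n+1}/a_n<1$ and that $(|b_n|)$ and $(a_n/|b_n|)$ uniformly exponentially decay. Then there is a bounded feedback that moves each pole $a_n$ to $-a_n$ and makes the closed-loop ensemble diagonalizable and asymptotically stable.
\end{theorem}

Bosnich and Chen also prove that these decay conditions are close to necessary for diagonalization with negative poles. The link with \eqref{eq:open} is the following heuristic, which is not used in any proof. Let $V$ be radial and equal to $\mu|x|^{-2}$ for large $|x|$, with $\nu^2:=\mu-(d-2)^2/4>0$. The radial unstable eigenvalues behave like $a_n\approx e^{-2\pi n/\nu}$, and the $n$th eigenfunction lives at distance $a_n^{-1/2}$ from the origin. The coefficient of a typical compactly supported actuator along this eigenfunction has size $a_n^{1/2}$. Thus both sequences in Theorem \ref{thm:prior} decay like $a_n^{1/2}$.

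This observation does not stabilize \eqref{eq:open}. The input also excites the continuous spectrum, which no gap separates from the unstable modes, and for a general potential the eigenvalues need not be separated from one another. Our proof therefore does not diagonalize. What it takes from \cite{Chen,BC} is the rule of moving each unstable pole to the negative axis without changing its modulus.

\subsection{Main results}

We address two questions. The first concerns the linear equation.
\begin{enumerate}[(Q1)]
\item How fast must $V$ decay for \eqref{eq:open} to be stabilizable with finitely many inputs?
\end{enumerate}
We begin with a necessary condition, in which the actuators need not be localized.

\begin{theorem}\label{thm:nec}
Let $V\geq0$ be bounded, radial, and nonincreasing in $|x|$. Suppose that \eqref{eq:closed} is stable in $L^2_\ell$ for some $\ell\in\R$, some finite $m$, and some $B$ and $K$. Then $\sup_x|x|^2V(x)<\infty$.
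\end{theorem}

The next theorem is our main result. It assumes nothing about the sign, symmetry, smoothness, or asymptotic form of $V$.

\begin{theorem}\label{thm:suff}
There is a constant $C_*$, depending only on $d$, with the following property. Let $|V(x)|\leq M\jx^{-2}$, let $n\geq C_*(1+M)$ be an integer, and set $\ell:=n+(d+1)/2$. Let $N$ be the dimension of the space of harmonic polynomials on $\R^d$ of degree at most $n$. Then the following hold:
\begin{enumerate}
\item For every nonempty open set $\omega\subseteq\R^d$, there exist $N$ actuators in $C_c^\infty(\omega)$ and a feedback $K$ such that $T$ generates a bounded analytic semigroup on $L^2_\ell$, system \eqref{eq:closed} is asymptotically stable, and its solutions satisfy
\begin{equation}\label{eq:decay}
\|w(t)\|_\ell+(1+t)\big(\|w(t)\|_{\ell-2}+|Kw(t)|\big)\leq C\|w(0)\|_\ell,\qquad t\geq0.
\end{equation}
\item With fewer than $N$ actuators, localized or not, no feedback makes \eqref{eq:closed} asymptotically stable in $L^2_\ell$.
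\end{enumerate}
\end{theorem}

Hence a bounded, nonnegative, radially nonincreasing potential can be stabilized with finitely many inputs, in some $L^2_\ell$, if and only if it is $O(|x|^{-2})$. We next turn to the equation
\begin{equation}\label{eq:nonlinear}
\partial_ty=\Delta y+f(y)+BK(y-U),
\end{equation}
where $f\in C^1(\R)$ and $U\in C^2(\R^d)$ is a real solution of $\Delta U+f(U)=0$.
\begin{enumerate}[(Q2)]
\item Does the linear feedback stabilize $U$, although there is no spectral gap?
\end{enumerate}

\begin{theorem}\label{thm:nonlinear}
Suppose that $V:=f'(U)$ satisfies $|V|\leq M\jx^{-2}$ and that, for some $\alpha\geq0$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:holder}
|f'(U(x)+w)-f'(U(x))|\leq M\jx^{-2}\big(\jx^\alpha|w|\big)^\theta\qquad\text{whenever }\jx^\alpha|w|\leq1.
\end{equation}
Let $\beta:=\ell+d/2\geq\alpha+2$, let $b_i\in C_c^\infty(\R^d)$, and let $K$ be such that \eqref{eq:closed} is asymptotically stable in $L^2_\ell$ and satisfies \eqref{eq:decay}. (Theorem \ref{thm:suff} provides such $\ell$, $B$ and $K$, with the actuators in any given open set.) Then there exist $\varepsilon_0,C>0$ such that, whenever
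\[
\varepsilon:=\|y_0-U\|_\ell+\|\jx^\beta(y_0-U)\|_{L^\infty}\leq\varepsilon_0,
\]
equation \eqref{eq:nonlinear} has a global solution with $y(0)=y_0$ and $y-U\in C([0,\infty);L^2_\ell)$, which satisfies
\[
\|y(t)-U\|_\ell\leq C\varepsilon,\qquad \lim_{t\to\infty}\|y(t)-U\|_\ell=0,\qquad |y(t,x)-U(x)|\leq\frac{C\varepsilon\jx^{2-\beta}}{t+\jx^2}.
\]
It is the only solution in this class with $\jx^\alpha|y-U|\leq1$.
\end{theorem}

\begin{remark}\label{rem:examples}
After increasing $M$, condition \eqref{eq:holder} holds in each of the following cases:
\begin{enumerate}[(i)]
\item $U$ is bounded and $f'$ is locally $\theta$-H\"older, with $\alpha=2/\theta$;
\item $f(y)=|y|^{p-1}y$, $p>1$, and $|U|\leq C\jx^{-\alpha}$, with $\alpha=2/(p-1)$ and $\theta=\min(1,p-1)$;
\item $f(y)=e^y$ and $e^U\leq C\jx^{-2}$, with $\alpha=0$ and $\theta=1$.
\end{enumerate}
In none of these cases does $U$ have to be radial or of one sign.
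\end{remark}

For the classical radial steady states, the weight and the number of actuators can be taken much smaller.

\begin{theorem}\label{thm:radial}
Let $d\geq3$ and let $U\in C^2(\R^d)$ be a radial steady state in one of two cases: $f(y)=|y|^{p-1}y$ with $p>\frac{d+2}{d-2}$, $U(0)>0$ and $\alpha:=\frac2{p-1}$; or $f(y)=e^y$ and $\alpha:=0$. Suppose that
\begin{equation}\label{eq:mu}
\mu:=(\alpha+2)(d-2-\alpha)>(d-2)^2/4,
\end{equation}
so that $U$ has infinite Morse index. Then there is an $\ell>1$ such that, for every nonempty open set $\omega$, the conclusions of Theorem \ref{thm:nonlinear} hold for some feedback with $m$ actuators in $C_c^\infty(\omega)$, where
\[
m=1\quad\text{if }\alpha<(d-4)/2,\qquad m=d+1\quad\text{otherwise}.
\]
\end{theorem}

For instance, one actuator suffices for $e^y$ when $5\leq d\leq9$ and for $y^3$ when $7\leq d\leq12$, and four suffice for $e^y$ in $\R^3$. The four theorems are proved in Sections \S\ref{sec:nec}--\S\ref{sec:radial}, respectively. Throughout, $c$ and $C$ denote positive constants that may change from line to line. For functions, a norm without a subscript is the $L^2$ norm.

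\section{Proof of Theorem \ref{thm:nec}}\label{sec:nec}

Let $C_0:=\sup_t\|e^{tT}\|_{\mathcal B(X)}$. Let $a>0$, and let $\phi\in C_c^\infty(\R^d)$ satisfy $B^\top\phi=0$. Along any solution of \eqref{eq:closed},
\[
\frac{d}{dt}\,e^{-at}\langle\phi,w(t)\rangle=-e^{-at}\langle(a-A)\phi,w(t)\rangle.
\]
Integrating over $(0,\infty)$ and taking the supremum over $\|w(0)\|_\ell\leq1$, we obtain
\begin{equation}\label{eq:hautus-nec}
a\|\phi\|_{-\ell}\leq C_0\|(a-A)\phi\|_{-\ell}.
\end{equation}
This is a quantitative Hautus test, of the kind used for observability in \cite{RW,HS}.

Write $V(x)=v(|x|)$ and suppose that $\rho^2v(\rho)$ is unbounded. Fix $\epsilon\in(0,1)$ and choose $\rho_0$ such that
\[
2\epsilon^{-1}v(\rho_0)^{-1/2}\sum_{i=0}^\infty(1+\epsilon)^{-i/2}\leq\rho_0/2.
\]
Define $\rho_{i+1}:=\rho_i-2\epsilon^{-1}v(\rho_i)^{-1/2}$, and stop at the first $i$ with $v(\rho_{i+1})\leq(1+\epsilon)v(\rho_i)$. Up to that index, $v(\rho_i)\geq(1+\epsilon)^iv(\rho_0)$. Hence all the radii lie in $[\rho_0/2,\rho_0]$, and the procedure stops because $v$ is bounded. At the stopping index, put $a:=v(\rho_i)$. On the shell $\rho_{i+1}\leq|x|\leq\rho_i$ we have $|V-a|\leq\epsilon a$, and this shell contains a ball of radius $1/(\epsilon\sqrt a)$.

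Fix, independently of $\epsilon$, an $(m+1)$-dimensional space of smooth functions supported in the unit ball, and move it to this ball by a dilation and a translation. The resulting space contains a function $\phi\neq0$ with $B^\top\phi=0$, and $\|\Delta\phi\|\leq C\epsilon^2a\|\phi\|$ with $C$ independent of $\epsilon$. Since $\jx$ varies by a factor of at most $2$ on the shell, \eqref{eq:hautus-nec} gives $1\leq2^{|\ell|}C_0(\epsilon+C\epsilon^2)$. This is false for small $\epsilon$. \qed

\section{Proof of Theorem \ref{thm:suff}}\label{sec:suff}

In this section, $|V|\leq M\jx^{-2}$ and $\ell>1$. All spaces are complexified, but the actuators and feedbacks that we construct are real. Define
\begin{gather*}
S:=\{z\in\C\setminus\{0\}\mid|\arg z|\leq3\pi/4\},\qquad
\cH:=\{\phi\in L^2_{-\ell}\mid A\phi=0\},\\
Y:=\{w\in L^2_{\ell-2}\mid\Delta w\in L^2_\ell\},\qquad\|w\|_Y:=\|w\|_{\ell-2}+\|\Delta w\|_\ell.
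\end{gather*}
We use two standard facts.
\begin{enumerate}[(F1),leftmargin=3em]
\item For $z\in S$, the operator $(z-\Delta)^{-1}$ is convolution with an integrable, exponentially decaying kernel. It is therefore bounded on every $L^2_\sigma$, with norm $O(1/|z|)$ for $|z|\geq1$. Bounded perturbations of $\Delta$ obey the same resolvent bound for large $z\in S$. Since $V:D\to X$ is compact, $z-A:D\to X$ is Fredholm of index zero. Finally, let $|W|\leq M|x|^{-2}$ and $(z-\Delta-W)\phi=0$ outside a ball. If $\phi$ lies in some $L^2_\sigma$ near infinity, then it lies in all of them, since cutting off and applying $(z-\Delta)^{-1}$ improves $\sigma$ to $\sigma+2$.
\item Interior estimates on dyadic annuli give $\|\nabla w\|_{\ell-1}\leq C\|w\|_Y$. By cutting off and mollifying, $C_c^\infty(\R^d)$ is dense in $Y$ and in $D$. In the same way, $C_c^\infty(\R^d\setminus\{0\})$ is dense among the functions with $|x|^\sigma w$ and $|x|^{\sigma+2}\Delta w$ in $L^2(\R^d\setminus\{0\})$.
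\end{enumerate}

The construction depends on $V$ and $\ell$ only through the following conditions.
\begin{enumerate}[(C1),leftmargin=3em]
\item $\|w\|_Y\leq C\|Aw\|_\ell$ for all $w\in Y$.
\item Let $W$ be a weak-$*$ limit in $L^\infty_{\rm loc}(\R^d\setminus\{0\})$ of $R_j^2V(R_j\,\cdot)$, where $R_j\to\infty$, and let $\zeta\in S$. If $(\zeta-\Delta-W)\Phi=0$ on $\R^d\setminus\{0\}$ and $|x|^{-\ell}\Phi\in L^2$, then $\Phi=0$.
\item $N:=\dim\cH$ is finite and positive, and each positive eigenvalue of $A$ on $L^2$ has multiplicity at most $N$.
\end{enumerate}

\begin{proposition}\label{prop:conditions}
Under the hypothesis of Theorem \ref{thm:suff}, conditions {\rm(C1)--(C3)} hold, and $N$ is the number given in that theorem.
\end{proposition}

The remaining propositions assume only (C1)--(C3), and we take $m=N$. On $Z:=D\times\C^N$, with elements $v=(w,u)$, define for $z\in\C$ and $r>0$
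\[
Ev:=w,\qquad P_zv:=(z-A)w-Bu,\qquad\cV_z:=\ker P_z,\qquad\|v\|_{(r)}^2:=r^2\|w\|_\ell^2+\|Aw+Bu\|_\ell^2.
\]
Note that $P_z=P_0+zE$. The next proposition selects the actuators.

\begin{proposition}\label{prop:actuators}
For every nonempty open set $\omega$, there exist real $b_1,\dots,b_N\in C_c^\infty(\omega)$ such that the following hold:
\begin{enumerate}
\item $B^\top$ is injective on $\cH$, and $\|w\|_Y+|u|\leq C\|Aw+Bu\|_\ell$ on $Y\times\C^N$. In particular, each $\|\cdot\|_{(r)}$ makes $Z$ a Hilbert space.
\item For every $z\in S$, we have $\dim\cV_z=N$, and $P_z$ has a right inverse $G_z$ with $\|G_zg\|_{(|z|)}\leq C\|g\|_\ell$, where $C$ is independent of $z$.
\item There exist $\epsilon,r_*>0$ such that, with $\Omega_r:=\{x\mid\epsilon\leq r^{1/2}\jx\leq1/\epsilon\}$,
\[
\|v\|_{(r)}\leq C\|\mathbf 1_{\Omega_r}Ev\|_{\ell-2}\qquad\text{for all }0<r\leq r_*\text{ and }v\in\cV_r.
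\]
\end{enumerate}
\end{proposition}

Fix these actuators. To a feedback $K$ we associate the map $\Lambda:Z\to\C^N$ given by $\Lambda v:=u-Kw$. We denote by $\|\Lambda\|_{(r)}$ its operator norm with respect to $\|\cdot\|_{(r)}$. Whenever $z\neq0$ and $\dim\cV_z=N$, we set
\[
\delta_\Lambda(z):=\big|\det\big(|z|^{1/2}\Lambda|_{\cV_z}\big)\big|,
\]
computed in a basis of $\cV_z$ that is orthonormal for $\|\cdot\|_{(|z|)}$. The equation $(z-T)w=g$ is equivalent to the pair of equations $P_zv=g$ and $\Lambda v=0$. Hence a point $z\in S$ lies in the resolvent set of $T$ if and only if $\delta_\Lambda(z)>0$, and then
\begin{equation}\label{eq:resolvent}
(z-T)^{-1}=E\big(G_z-(\Lambda|_{\cV_z})^{-1}\Lambda G_z\big).
\end{equation}
We build the feedback in two steps. The first controls $\delta_\Lambda$ along one geometric sequence, and the second controls it on the closed right half-plane.

\begin{proposition}\label{prop:initial}
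There exist a feedback $K$ and a number $L>1$ such that
\begin{equation}\label{eq:upper}
\|\Lambda\|_{(r)}\leq Cr^{-1/2}\qquad\text{for }0<r\leq1,
\end{equation}
and $\delta_\Lambda(L^{-2j})\geq c$ for all $j\geq1$.
\end{proposition}

\begin{proposition}\label{prop:final}
There exists a feedback $K'$ whose associated map $\Lambda'$ satisfies \eqref{eq:upper}, has $\delta_{\Lambda'}>0$ on $S$, and has $\delta_{\Lambda'}(z)\geq c$ for $\re z\geq0$ and $0<|z|\leq1$.
\end{proposition}

The four propositions are proved in Subsections \S\ref{sub:conditions}--\S\ref{sub:final}. We first deduce the theorem from them.

\begin{proof}[Proof of item 1 of Theorem \ref{thm:suff}]
Let $T:=A+BK'$. For $\re z\geq0$ and $0<|z|\leq1$, the singular values of $|z|^{1/2}\Lambda'|_{\cV_z}$ are bounded above and their product is bounded below. Hence
\begin{equation}\label{eq:inverse}
\|(\Lambda'|_{\cV_z})^{-1}\xi\|_{(|z|)}\leq C|z|^{1/2}|\xi|,\qquad\xi\in\C^N.
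\end{equation}
Since $\|Ev\|_\ell\leq\|v\|_{(r)}/r$, formula \eqref{eq:resolvent} gives $\|(z-T)^{-1}\|_{\mathcal B(X)}\leq C/|z|$ for these $z$. The same bound holds for $\re z\geq0$ and $|z|\geq1$, by (F1) for large $z$ and by continuity of the resolvent on the remaining compact set. Thus $T$ generates a bounded analytic semigroup, and $\|Te^{tT}\|_{\mathcal B(X)}\leq C/t$ \cite[Theorem II.4.6]{EN}. Item 1 of Proposition \ref{prop:actuators} gives $\|w\|_{\ell-2}+|K'w|\leq C\|Tw\|_\ell$, and \eqref{eq:decay} follows.

Solutions that start in the range of $T$ tend to zero, so it remains to show that this range is dense. Let $\phi\in L^2_{-\ell}$ annihilate it. Since $Aw+Bu=Tw+B\Lambda'v$, we have
\[
|(B^\top\phi)^\top\Lambda'v|=|\langle\phi,Aw+Bu\rangle|\leq\|\phi\|_{-\ell}\|v\|_{(r)}.
\]
Choose $v\in\cV_r$ with $\Lambda'v=\overline{B^\top\phi}$ and let $r\to0$. By \eqref{eq:inverse}, $B^\top\phi=0$. Then $\phi\in\cH$, and therefore $\phi=0$.
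\end{proof}

\begin{proof}[Proof of item 2 of Theorem \ref{thm:suff}]
If $m<N=\dim\cH$, then some nonzero $\phi\in\cH$ satisfies $B^\top\phi=0$. For any feedback, $\langle\phi,w(t)\rangle$ is then constant in time, so not every solution tends to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:conditions}}\label{sub:conditions}

Set $h:=(d-2)/2$ and $\tau:=\ell-1$. The first lemma is the classical estimate with power weights \cite{Kon,ABG}. Absorbing an inverse-square potential by taking the exponent large is a device from the theory of strong unique continuation \cite{Pan}.

\begin{lemma}\label{lem:carleman}
Let $\mu\in\R$, and let $\nu_j:=((j+h)^2-\mu)^{1/2}$ with $\re\nu_j\geq0$, for $j=0,1,\dots$. Let $\sigma\in\{\ell-2,-\ell\}$. If $|x|^\sigma w$ and $|x|^{\sigma+2}\Delta w$ belong to $L^2(\R^d\setminus\{0\})$, then
\[
\inf_j\big|\tau^2-(\re\nu_j)^2\big|\cdot\big\||x|^\sigma w\big\|\leq\big\||x|^{\sigma+2}(\Delta+\mu|x|^{-2})w\big\|.
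\]
\end{lemma}

\begin{proof}
By (F2), we may assume that $w\in C_c^\infty(\R^d\setminus\{0\})$. Write $w=|x|^{-\sigma-d/2}g(\log|x|,x/|x|)$. Take the Fourier transform of $g$ in the first variable and expand it in spherical harmonics in the second. On harmonics of degree $j$, the operator $|x|^2\Delta+\mu$ becomes multiplication by $(i\xi-\sigma-1-\nu_j)(i\xi-\sigma-1+\nu_j)$. Bound each factor below by the modulus of its real part, and note that $\sigma+1=\pm\tau$.
\end{proof}

\begin{lemma}\label{lem:exterior}
There is an absolute constant $C_1$ with the following property. Let $|W|\leq M|x|^{-2}$, $z\in S$, $\sigma\in\R$, and $|z|\rho^2\geq C_1(1+M+\sigma^2)$. If $(z-\Delta-W)\phi=g$ on $|x|>\rho$, and $|x|^\sigma\phi$ and $|x|^\sigma g$ are square integrable there, then
\[
\big\||x|^\sigma\phi\big\|_{L^2(|x|>2\rho)}\leq C_1\big\||x|^\sigma\phi\big\|_{L^2(\rho<|x|<2\rho)}+C_1|z|^{-1}\big\||x|^\sigma g\big\|_{L^2(|x|>\rho)}.
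\]
\end{lemma}

\begin{proof}
For $a,b\geq0$, we have $|za+b|\geq\cos(3\pi/8)(|z|a+b)$. Testing the equation with $\eta^2\bar\phi$, where $\eta$ is real and compactly supported in $|x|>\rho$, therefore gives
\[
|z|\|\eta\phi\|^2\leq C\big(\|\phi\nabla\eta\|^2+M\rho^{-2}\|\eta\phi\|^2+|z|^{-1}\|\eta g\|^2\big).
\]
Take $\eta=|x|^\sigma\chi$, where $\chi$ is supported in $\rho<|x|<2\rho'$, equals $1$ on $2\rho\leq|x|\leq\rho'$, and satisfies $|\nabla\chi|\leq4/|x|$. The term $C(M+2\sigma^2)\rho^{-2}\|\eta\phi\|^2$ is absorbed on the left. Now let $\rho'\to\infty$.
\end{proof}

We now take $\ell=n+(d+1)/2$, so that $\ell\geq2$ and $\tau=n+h+1/2$. For $\mu=0$, the infimum in Lemma \ref{lem:carleman} is then at least $\tau/2$.

\begin{proof}[Proof of (C1) and of the formula for $N$]
Let $A_s:=\Delta+sV$ for $0\leq s\leq1$. If $\tau\geq4M$, then Lemma \ref{lem:carleman} gives
\[
\tfrac\tau4\big\||x|^{\ell-2}w\big\|\leq\big\||x|^\ell A_sw\big\|,\qquad w\in Y.
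\]
Thus $A_s$ is injective on $Y$, and $\|w\|_Y\leq C\|A_sw\|_\ell+C\|w\|_{L^2(|x|<1)}$. The last term is compact relative to $\|w\|_Y$, so injectivity allows us to drop it. This proves (C1), and it shows that every $A_s:Y\to X$ is injective with closed range. By stability of the index of semi-Fredholm operators \cite[Chapter IV]{Kato}, the codimension of the range is independent of $s$. For $s=1$, the annihilator of the range is $\cH$. For $s=0$, it consists of the harmonic functions in $L^2_{-\ell}$. These are the harmonic polynomials of degree less than $\ell-d/2=n+1/2$.
\end{proof}

\begin{proof}[Proof of (C2)]
We prove the assertion for every $W$ with $|W|\leq M|x|^{-2}$. By scaling, we may assume that $|\zeta|=1$. By (F1), $\Phi$ is square integrable near infinity. Apply Lemma \ref{lem:exterior} with $\sigma=0$ and $\rho^2=C_1(1+M)$. Since $|x|^{2-\ell}$ is nonincreasing, we get
\[
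\big\||x|^{2-\ell}\Phi\big\|\leq(1+C_1)\big\||x|^{2-\ell}\Phi\big\|_{L^2(|x|<2\rho)}\leq4(1+C_1)\rho^2\big\||x|^{-\ell}\Phi\big\|.
\]
Lemma \ref{lem:carleman} with $\sigma=-\ell$ now yields
\[
\tfrac\tau2\big\||x|^{-\ell}\Phi\big\|\leq\big(M+4(1+C_1)C_1(1+M)\big)\big\||x|^{-\ell}\Phi\big\|.
\]
If $C_*$ is large enough, then $\Phi=0$.
\end{proof}

\begin{proof}[Proof of (C3)]
We use the following local expansion \cite{CF}: if $\Delta\phi=O(|x|^j)$ near the origin for an integer $j\geq0$, then $\phi$ differs from a harmonic polynomial of degree at most $j+1$ by $O(|x|^{j+3/2})$. It is obtained by subtracting from the Newtonian kernel its Taylor polynomial of degree $j+1$.

Let $\mathcal E$ be the eigenspace of a positive eigenvalue, and let $\mathcal E_j$ consist of those $\phi\in\mathcal E$ that are $O(|x|^j)$ at the origin. Eigenfunctions are continuous, so $\mathcal E_0=\mathcal E$. If $\phi\in\mathcal E_j$, then $\Delta\phi=O(|x|^j)$. By the expansion, $\mathcal E_j/\mathcal E_{j+1}$ embeds in the space of homogeneous harmonic polynomials of degree $j$. If $\phi\in\mathcal E_{n+1}$, then $|x|^{-\ell}\phi\in L^2$, and the preceding proof with $W=V$ gives $\phi=0$. Hence $\dim\mathcal E\leq N$.
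\end{proof}

\subsection{Proof of Proposition \ref{prop:actuators}}\label{sub:actuators}

\begin{proof}[Proof of item 1]
Let $\mathcal F$ be the Fr\'echet space of real smooth functions supported in a fixed closed ball in $\omega$. Let $\mathcal E$ be either $\cH$ or the eigenspace of a positive eigenvalue. By (C3), it has a real basis $\phi_1,\dots,\phi_q$ with $q\leq N$. By unique continuation for bounded potentials, these functions remain linearly independent on the ball. Therefore $\det[\langle\phi_i,b_j\rangle]_{i,j\leq q}$ is a nonzero continuous polynomial on $\mathcal F^N$, and it is nonzero on an open dense set. There are countably many spaces $\mathcal E$. By Baire's theorem, we can choose $B$ such that $B^\top$ is injective on all of them.

By (C1) and (F2), $A$ maps $Y$ isomorphically onto the annihilator of $\cH$ in $X$. By our choice, $B$ maps $\C^N$ isomorphically onto a complement of that annihilator. Hence $(w,u)\mapsto Aw+Bu$ is an isomorphism from $Y\times\C^N$ onto $X$.
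\end{proof}

\begin{proof}[Proof of item 2]
We first show that
\begin{equation}\label{eq:hautus}
|z|\|\phi\|_{-\ell}\leq C\|(z-A)\phi\|_{-\ell}\qquad\text{if }z\in S,\quad\phi,\Delta\phi\in L^2_{-\ell},\quad B^\top\phi=0.
\end{equation}
For large $z$, this follows from (F1). If it fails, there are thus $z_j\to z_\infty\in S\cup\{0\}$ and $\phi_j$ with
\[
\|\phi_j\|_{-\ell}=1,\qquad B^\top\phi_j=0,\qquad\|(z_j-A)\phi_j\|_{-\ell}=o(|z_j|).
\]

\noindent\textit{Case 1: $z_\infty\neq0$.} By Lemma \ref{lem:exterior}, a fixed ball carries a fixed part of the norm of $\phi_j$. By interior estimates and Rellich's theorem, a subsequence converges in $L^2_{\rm loc}$ to a nonzero $\phi\in L^2_{-\ell}$ with $A\phi=z_\infty\phi$ and $B^\top\phi=0$. By (F1), $\phi\in L^2$. Since $A$ is self-adjoint on $L^2$, the point $z_\infty\in S$ is a positive eigenvalue. This contradicts the choice of $B$.

\medskip
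\noindent\textit{Case 2: $z_\infty=0$.} Put $R_j:=|z_j|^{-1/2}$ and let $\epsilon>0$. Let $\chi_j(x):=\chi(x/(\epsilon R_j))$, where $\chi$ is a smooth cutoff equal to $1$ on $|x|\leq1$ and to $0$ on $|x|\geq2$. Given $g$ with $\|g\|_\ell=1$, write $g=Aw+Bu$ with $\|w\|_Y\leq C$. Then
\[
\langle\phi_j,g\rangle=\langle A\phi_j,\chi_jw\rangle+\langle\phi_j,A((1-\chi_j)w)\rangle.
\]
For large $j$, we have $\|A\phi_j\|_{-\ell}\leq2R_j^{-2}$ and $\|\chi_jw\|_\ell\leq C\epsilon^2R_j^2$. By (F2), we also have $\|A((1-\chi_j)w)\|_\ell\leq C$. These constants do not depend on $\epsilon$. Taking the supremum over $g$ gives
\[
1\leq C\epsilon^2+C\|\mathbf 1_{\{|x|\geq\epsilon R_j\}}\phi_j\|_{-\ell}.
\]
Fix $\epsilon$ with $C\epsilon^2\leq1/2$. Together with Lemma \ref{lem:exterior}, this shows that an annulus $\epsilon R_j\leq|x|\leq CR_j$ carries a fixed part of the norm of $\phi_j$.

Now set $\Phi_j(x):=R_j^{d/2-\ell}\phi_j(R_jx)$. The $L^2$ norm of $|x|^{-\ell}\Phi_j$ is bounded above on $|x|\geq1/R_j$ and bounded below on $\epsilon\leq|x|\leq C$. Moreover,
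\[
\big(z_j/|z_j|-\Delta-R_j^2V(R_j\,\cdot)\big)\Phi_j\to0\qquad\text{in }L^2_{\rm loc}(\R^d\setminus\{0\}).
\]
Along a subsequence, $z_j/|z_j|$ converges in $S$, the potentials converge weak-$*$, and $\Phi_j$ converges strongly in $L^2_{\rm loc}(\R^d\setminus\{0\})$. The limit contradicts (C2). This proves \eqref{eq:hautus}.

\medskip
We now pass to the dual statement. Let $z\in S$, $r:=|z|$ and $\phi\in L^2_{-\ell}$. Let $\eta$ be the norm of the functional $v\mapsto\langle\phi,P_zv\rangle$ with respect to $\|\cdot\|_{(r)}$. The map $v\mapsto(rEv,P_0v)$ is an isometry into $X\oplus X$, so there exist $\phi_0,\phi_1\in L^2_{-\ell}$, of norm at most $\eta$, with
\[
\langle\phi,P_zv\rangle=r\langle\phi_0,Ev\rangle+\langle\phi_1,P_0v\rangle\qquad\text{for all }v\in Z.
\]
This says that $B^\top(\phi-\phi_1)=0$ and $(z-A)(\phi-\phi_1)=r\phi_0-z\phi_1$. By \eqref{eq:hautus}, $\|\phi\|_{-\ell}\leq C\eta$. Thus the adjoint of $P_z$ is bounded below, uniformly in $z$, and $P_z$ has a right inverse with the stated bound. By (F1), $P_z$ has index $N$, so $\dim\cV_z=N$.
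\end{proof}

\begin{proof}[Proof of item 3]
Let $v=(w,u)\in\cV_r$. Then $Aw+Bu=rw$, so $\|v\|_{(r)}=\sqrt2\,r\|w\|_\ell$. By item 1,
\[
\|\mathbf 1_{\{r^{1/2}\jx<\epsilon\}}w\|_\ell\leq\epsilon^2r^{-1}\|w\|_{\ell-2}\leq C\epsilon^2\|w\|_\ell.
\]
Outside the supports of the actuators, $(r-A)w=0$. For small $r$, we may therefore apply Lemma \ref{lem:exterior} with $g=0$, $\sigma=\ell$, and $\rho$ a fixed multiple of $r^{-1/2}$. If $\epsilon$ is small, the two estimates give $\|w\|_\ell\leq C\|\mathbf 1_{\Omega_r}w\|_\ell$. It remains to note that $r\jx^2\leq\epsilon^{-2}$ on $\Omega_r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:initial}}\label{sub:initial}

\begin{proof}
Let $0<s\leq r_*$. By item 3 of Proposition \ref{prop:actuators}, the subspace $\mathbf 1_{\Omega_s}E\cV_s$ of $L^2_{\ell-2}$ has dimension $N$. It is invariant under conjugation, so it has a real orthonormal basis. Let $K_sw\in\C^N$ list the $L^2_{\ell-2}$ inner products of $w$ with this basis. Then $|K_sw|\leq\|\mathbf 1_{\Omega_s}w\|_{\ell-2}$, with equality on $E\cV_s$. We have $\|\mathbf 1_{\Omega_s}w\|_{\ell-2}\leq Cs\|w\|_\ell$, and also $\|w\|_{\ell-2}\leq C\|v\|_{(r)}$ for every $r>0$. Hence
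\[
|K_sEv|\leq C\min(1,s/r)\|v\|_{(r)}\quad\text{on }Z,\qquad|K_sEv|\geq c\|v\|_{(s)}\quad\text{on }\cV_s.
\]
For $L\geq2$ with $L^{-2}\leq r_*$, put $s_j:=L^{-2j}$ and $K:=\sum_{j\geq1}L^jK_{s_j}$. The series converges in $\mathcal B(X,\C^N)$. Since $|u|\leq C\|v\|_{(r)}$ and $\sum_jL^j\min(1,s_j/r)\leq Cr^{-1/2}$, the bound \eqref{eq:upper} holds. For $v\in\cV_{s_i}$,
\[
|\Lambda v|\geq L^i\Big(c-C\sum_{j\neq i}L^{-|i-j|}-CL^{-i}\Big)\|v\|_{(s_i)},
\]
with constants independent of $L$. For large $L$, the right side is at least $\frac c2s_i^{-1/2}\|v\|_{(s_i)}$. Thus $\delta_\Lambda(s_i)\geq(c/2)^N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:final}}\label{sub:final}

We will move each zero $a\in S$ of $\delta_\Lambda$ to $-|a|$. The tool is a variant of the Blaschke--Potapov factor \cite{Pot}. It is real, so that the feedback stays real, and it is orthogonal at the origin, so that long products stay bounded.

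\begin{lemma}\label{lem:factor}
Let $a\in S$ with $\im a\geq0$, and let $e\in\C^N$ be nonzero, and real if $a$ is real. Then there exists $\xi\in\C^N$ such that
\[
\Theta(z):=I+\frac{\xi e^\top}{a-z}+\frac{\bar\xi\bar e^\top}{\bar a-z}\qquad\text{satisfies}\qquad\det\Theta(z)=\prod_{a'\in\{a,\bar a\}}\frac{z+|a|}{z-a'},
\]
where the product has one factor if $a$ is real. Moreover, for every $\epsilon>0$,
\begin{equation}\label{eq:factor}
\|\Theta(z)\|\leq1+C_\epsilon\min\big(|z/a|,|a/z|\big)\qquad\text{if }|z-a|,\,|z-\bar a|\geq\epsilon|a|,
\end{equation}
where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}

We postpone the proof to \S\ref{sub:factor}. Let $K$ be the feedback of Proposition \ref{prop:initial}. By (F1), there is an $r_0\geq1$ such that all zeros of $\delta_\Lambda$ in $S$ lie in $S_0:=S\cap\{|z|\leq r_0\}$. After increasing $C$, the bound \eqref{eq:upper} holds for $r\leq r_0$.

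\begin{proof}[Proof of Proposition \ref{prop:final}]
\textit{Step 1: counting the zeros.} Choose $\gamma\in(0,1/2]$ so small that, for all $a\in S_0$ and all $z$ in the disc $\bD_a:=\{|z-a|<\gamma|a|\}$, the operator $(z-a)G_aE$ has norm at most $1/2$ with respect to $\|\cdot\|_{(|a|)}$. Define
\[
\cU_a(z):=\big(I+(z-a)G_aE\big)^{-1},\qquad z\in\bD_a.
\]
Then $P_z\cU_a(z)=P_a$. Hence $\cU_a(z)G_a$ is a holomorphic right inverse of $P_z$, and $\cU_a(z)$ maps $\cV_a$ onto $\cV_z$. Using an orthonormal basis of $\cV_a$, set
\[
F_a(z):=\det\big(|a|^{1/2}\Lambda\,\cU_a(z)|_{\cV_a}\big).
\]
This function is holomorphic on $\bD_a$. Uniformly in $a$, it satisfies $|F_a|\leq C$ and $c\,\delta_\Lambda\leq|F_a|\leq C\delta_\Lambda$. In particular, the zeros of $\delta_\Lambda$ have well-defined multiplicities.

Every $a\in S_0$ is joined to some $L^{-2j}$ by a chain of boundedly many points of $S_0$ in which each point $a''$ and its predecessor $a'$ satisfy $|a'-a''|\leq\gamma|a''|/10$. If $\re a\geq0$, the chain can be taken in $\re z\geq0$. Write $\lambda\bD_a$ for the concentric disc of $\lambda$ times the radius. Then $\frac14\bD_{a'}\subset\frac12\bD_{a''}$, and the three circles theorem gives
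\[
\sup_{\frac14\bD_{a''}}\delta_\Lambda\geq c\Big(\sup_{\frac14\bD_{a'}}\delta_\Lambda\Big)^2.
\]
Starting from $\delta_\Lambda(L^{-2j})\geq c$, we find that $\sup_{\frac14\bD_a}|F_a|\geq c$ for every $a\in S_0$. By Jensen's formula, the number of zeros in $\frac14\bD_a$ is bounded. Consequently, there is an integer $n_1$ such that
\begin{equation}\label{eq:count}
\text{each set }S\cap\{r\leq|z|\leq2r\}\text{ contains at most $n_1$ zeros of $\delta_\Lambda$, with multiplicity.}
\end{equation}

\noindent\textit{Step 2: moving finitely many zeros.} Since $K$ is real, $\delta_\Lambda(\bar z)=\delta_\Lambda(z)$. List the zeros in $S\cap\{\im z\geq0\}$, with multiplicity, as $z_1,z_2,\dots$. Put $\Lambda_0:=\Lambda$, and suppose that $\Lambda_{i-1}$ comes from a real feedback $K_{i-1}$ and that $\delta_{\Lambda_{i-1}}(z_i)=0$. Choose $e\neq0$, real if $z_i$ is real, such that $e^\top\Lambda_{i-1}$ vanishes on $\cV_{z_i}$. Then $e^\top\Lambda_{i-1}=\psi P_{z_i}$, where $\psi:=e^\top\Lambda_{i-1}G_{z_i}\in X^*$. Take $\xi$ and $\Theta_i$ from Lemma \ref{lem:factor} with $a=z_i$, and set
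\[
\Lambda_i:=\Lambda_{i-1}+(\xi\psi+\bar\xi\bar\psi)E.
\]
This map again comes from a real feedback, which we call $K_i$. The identity $(z_i-z)\psi E=e^\top\Lambda_{i-1}-\psi P_z$ and its analogue for $\bar z_i$, $\bar e$, $\bar\psi$ give
\[
\Lambda_i=\Theta_i(z)\Lambda_{i-1}-\Big(\frac{\xi\psi}{z_i-z}+\frac{\bar\xi\bar\psi}{\bar z_i-z}\Big)P_z.
\]
On $\cV_z$ the last term vanishes, so $\delta_{\Lambda_i}=|\det\Theta_i|\,\delta_{\Lambda_{i-1}}$. Thus this step lowers the multiplicity of $z_i$ and of $\bar z_i$ by one and leaves the other zeros in $S$ unchanged, and the induction continues. After $q$ steps,
\begin{equation}\label{eq:identity}
\Lambda_q=\Pi_q(z)\Lambda+\Psi_q(z)P_z,\qquad\Pi_q:=\Theta_q\cdots\Theta_1.
\end{equation}
Here $\Psi_q$ is a rational function with values in $\mathcal B(X,\C^N)$. It vanishes at infinity, and its poles are among the points $z_i,\bar z_i$ with $i\leq q$.

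\medskip
\noindent\textit{Step 3: bounds that do not depend on $q$.} Estimating the corrections one after another would lose a constant at each step. We instead recover $\Psi_q$ from the original map $\Lambda$. Put $\epsilon:=\gamma/(10(n_1+1))$, and let $\mathcal O$ be the union of the closed discs $|z-a|\leq\epsilon|a|$ over $a\in\{z_i,\bar z_i\mid i\leq q\}$. By \eqref{eq:count}, each connected component of $\mathcal O$ lies in $\bD_a$, where $a$ is a center of largest modulus in that component. By \eqref{eq:factor} and \eqref{eq:count},
\[
\|\Pi_q(z)\|\leq\exp\Big(C_\epsilon\sum_i\min\big(|z/z_i|,|z_i/z|\big)\Big)\leq C\qquad\text{for }z\in\partial\mathcal O\cup(-\infty,0).
\]
For $r>0$, Cauchy's formula reads
\[
\Psi_q(-r)=-\frac1{2\pi i}\oint_{\partial\mathcal O}\frac{\Psi_q(\zeta)}{\zeta+r}\,d\zeta.
\]
On a component contained in $\bD_a$, compose \eqref{eq:identity} with the right inverse $\cU_a(\zeta)G_a$ to obtain
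\[
\Psi_q(\zeta)=\Lambda_q\,\cU_a(\zeta)G_a-\Pi_q(\zeta)\Lambda\,\cU_a(\zeta)G_a.
\]
The first term is holomorphic on $\bD_a$, which does not meet the negative axis, so it contributes nothing to the integral. On the boundary of the component, the second term has norm at most $C|a|^{-1/2}$, and $|\zeta+r|\geq c(r+|a|)$. This boundary has length at most $C|a|$. Using \eqref{eq:count} once more, we conclude that
\[
\|\Psi_q(-r)\|\leq C\sum_i\frac{|z_i|^{1/2}}{r+|z_i|}\leq C\min(r^{-1/2},r^{-1}).
\]
Since $\|P_{-r}v\|_\ell\leq\sqrt2\|v\|_{(r)}$, identity \eqref{eq:identity} at $z=-r$ gives
\begin{equation}\label{eq:uniform}
\|\Lambda_q\|_{(r)}\leq Cr^{-1/2}\qquad\text{for }0<r\leq r_0.
\end{equation}
Letting $r\to\infty$ in the same identity, with $q$ and $v$ fixed, gives $|(K_q-K)Ev|\leq C\|Ev\|_\ell$. Hence the $K_q$ are bounded in $\mathcal B(X,\C^N)$.

\medskip
\noindent\textit{Step 4: the limit.} Let $K'$ be the weak limit of a subsequence of $(K_q)$, or the last $K_q$ if there are only finitely many zeros. Then $K'$ is real, and $\Lambda'$ satisfies \eqref{eq:uniform}. Since each $\cV_z$ is finite dimensional,
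\[
\delta_{\Lambda'}(z)=\delta_\Lambda(z)\prod_a\frac{\big|z+|a|\big|}{|z-a|},\qquad z\in S.
\]
The product runs over all zeros of $\delta_\Lambda$ in $S$, with multiplicity, and the singularities are removable. By \eqref{eq:count}, $\sum|a|<\infty$, and therefore $\delta_{\Lambda'}>0$ on $S$. For $z>0$, every factor is at least $1$, so $\delta_{\Lambda'}(L^{-2j})\geq c$.

Finally, let $a\in S_0$ with $\re a\geq0$. Then $\bD_a\subset S$, so the function $F_a$ formed with $\Lambda'$ has no zeros on $\bD_a$, and it is bounded by a constant $C$. Hence $\log(2C/|F_a|)$ is a positive harmonic function. Harnack's inequality along the chains of Step 1 gives $\delta_{\Lambda'}(a)\geq c$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:factor}}\label{sub:factor}

\begin{proof}
By scaling, assume that $a=e^{i\varphi}$. It suffices to find $\Theta$ of the stated form, with the stated determinant, such that $\Theta(0)$ is orthogonal and
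\[
\Theta(z)=I+\frac{H_0+zH_1}{(z-a)(z-\bar a)}
\]
with $\|H_0\|$ and $\|H_1\|$ bounded by an absolute constant. Indeed, \eqref{eq:factor} then follows by comparing $\Theta(z)$ with $\Theta(0)$ for small $z$ and with $I$ otherwise. Multiply $e$ by a scalar so that $e^\top e\geq0$ and $|\re e|=1$. Then either $e$ is real, or $e=e_1+ite_2$ with $e_1,e_2$ real and orthonormal and $0<t\leq1$.

\medskip
\noindent\textit{Case 1: $e$ is real.} Let $g(z)$ be the required determinant and take $\Theta(z):=I+(g(z)-1)ee^\top$. The function $g-1$ is real and rational, has simple poles, and vanishes at infinity. Since $g(0)=\pm1$, all the requirements hold.

\medskip
\noindent\textit{Case 2: $e=e_1+ite_2$.} Here $a$ is not real, so $\sin\varphi>0$. Let $\Theta$ be the identity on the orthogonal complement of $e_1$ and $e_2$. In the basis $e_1,e_2$, put
\[
J:=\begin{pmatrix}\cos\varphi&-t\sin\varphi\\ t^{-1}\sin\varphi&\cos\varphi\end{pmatrix},\qquad O:=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix},
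\]
and define
\[
\Theta(z):=(OJ-z)(J-z)^{-1}=I+\frac{(O-I)(I-zJ)}{(z-a)(z-\bar a)}.
\]
The matrices are real and $e^\top J=ae^\top$, so $\Theta$ has the stated form. Also, $\Theta(0)=O$. Since $\det(OJ)=1$, the determinant is correct if
\[
\tr(OJ)=2\cos\varphi\cos\vartheta-\kappa\sin\vartheta=-2,\qquad\text{where }\kappa:=(t+t^{-1})\sin\varphi\geq2\sin\varphi.
\]
The trace exceeds $-2$ at $\vartheta=0$ and is at most $-2$ at $\vartheta=\pi-\varphi$. Let $\vartheta\in(0,\pi)$ be the smallest positive solution. If $\kappa\geq4$, the trace is also at most $-2$ at $\arcsin(4/\kappa)$, so $\vartheta\leq2\pi/\kappa$. In all cases $\vartheta\kappa\leq4\pi$. Therefore $\|(O-I)J\|\leq\vartheta(1+\kappa)\leq5\pi$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:nonlinear}}\label{sec:nonlinear}

For $|w|\leq\jx^{-\alpha}$, let $Q(x,w):=f(U(x)+w)-f(U(x))-V(x)w$. Extend $Q(x,\cdot)$ continuously to $\R$ by constants. By \eqref{eq:holder}, $Q$ is Lipschitz in $w$ with constant $M$, and
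\begin{equation}\label{eq:Q}
|Q(x,w)|\leq M\jx^{-2}|w|\min\big(1,\jx^\alpha|w|\big)^\theta.
\end{equation}
Hence the equation
\begin{equation}\label{eq:duhamel}
w(t)=e^{tT}(y_0-U)+\int_0^te^{(t-s)T}Q(\cdot,w(s))\,ds
\end{equation}
has a unique real solution $w\in C([0,\infty);L^2_\ell)$. If $\jx^\alpha|w|\leq1$, then \eqref{eq:duhamel} is equivalent to \eqref{eq:nonlinear} for $y=U+w$. This gives the uniqueness assertion, and it remains to estimate $w$. We may assume that $\varepsilon>0$. Define the continuous, nondecreasing function
\[
H(t):=\varepsilon+\sup_{s\leq t}\Big[\|w(s)\|_\ell+(1+s)\big(\|w(s)\|_{\ell-2}+|Kw(s)|\big)\Big].
\]

\begin{lemma}\label{lem:pointwise}
For all $t>0$ and $x\in\R^d$, it holds that $|w(t,x)|\leq CH(t)\jx^{2-\beta}/(t+\jx^2)$.
\end{lemma}

\begin{proof}
We use the local maximum estimate \cite[Chapter III, \S8]{LSU} in the following form. Let $\tilde w$ be a weak solution of $\partial_t\tilde w=\Delta\tilde w+q\tilde w+g$ on $(0,t_0]\times\{|x|<1\}$, where $t_0\leq2$ and $|q|\leq M'$. Then
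\[
|\tilde w(t_0,0)|\leq C(d,M')\Big(\sup_t\|\tilde w(t)\|_{L^2(|x|<1)}+\|g\|_{L^\infty}+\|\tilde w(0)\|_{L^\infty(|x|<1)}\Big),
\]
and the last term may be omitted if $t_0\geq1$.

By \eqref{eq:Q}, $w$ solves $\partial_tw=\Delta w+qw+BKw$ with $|q|\leq2M\jx^{-2}$. Fix $x$ and put $\rho:=\jx/2$. On the ball with center $x$ and radius $\rho$, the weight is comparable to $\rho$. We may therefore apply the estimate after parabolic rescaling by $\rho$, with $M'$ independent of $x$. The source $BKw$ vanishes on this ball unless $\rho\leq C$, because the actuators have compact support.

If $t\leq2\rho^2$, we use the time interval $(0,t]$ and the bound on $\|w\|_\ell$, and we obtain $|w(t,x)|\leq CH(t)\rho^{-\beta}$. If $t>2\rho^2$, we use $(t-\rho^2,t]$ and the bound on $\|w\|_{\ell-2}$, and we obtain $|w(t,x)|\leq CH(t)\rho^{2-\beta}/t$. The two bounds give the lemma.
\end{proof}

Since $\beta\geq\alpha+2$, Lemma \ref{lem:pointwise} gives $\jx^\alpha|w(s,x)|\leq CH(s)/(1+s)$. By \eqref{eq:Q},
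\begin{equation}\label{eq:source}
\|Q(\cdot,w(s))\|_\ell\leq CH(s)^{1+\theta}(1+s)^{-1-\theta}.
\end{equation}
Insert this in \eqref{eq:duhamel}, and use \eqref{eq:decay} together with
\[
\int_0^t(1+t-s)^{-1}(1+s)^{-1-\theta}\,ds\leq\frac C{1+t}.
\]
We find that $H(t)\leq C\varepsilon+CH(t)^{1+\theta}$. Since $H(0)\leq C\varepsilon$ and $H$ is continuous, it follows that $H(t)\leq2C\varepsilon$ for all $t$ if $\varepsilon_0$ is small. In particular, $\jx^\alpha|w|\leq1$, so $y=U+w$ solves \eqref{eq:nonlinear} and obeys the stated bounds. Finally, the right side of \eqref{eq:source} is integrable, and $e^{tT}$ is bounded and tends strongly to zero. Dominated convergence in \eqref{eq:duhamel} gives $\|w(t)\|_\ell\to0$. \qed

\section{Proof of Theorem \ref{thm:radial}}\label{sec:radial}

The proof of item 1 of Theorem \ref{thm:suff} used the choice of $\ell$ only through (C1)--(C3). We verify these conditions, with $N=m$, for a suitable $\ell=1+\tau>1$. Theorem \ref{thm:nonlinear} then applies by Remark \ref{rem:examples}, because $\alpha<h=(d-2)/2$ and hence $\beta=\tau+h+2>\alpha+2$.

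Write $\rho=|x|$. We use the classical facts that $f(U)>0$ and that $V=f'(U)$ satisfies $\rho^2V\to\mu$ as $\rho\to\infty$ \cite{JL,GNW}. Thus $|V|\leq M\jx^{-2}$ for some $M$. Since $h^2$ is the best constant in Hardy's inequality, \eqref{eq:mu} yields infinitely many disjointly supported real test functions with $\langle\phi,A\phi\rangle>0$, so the Morse index is infinite. Moreover, $-\rho^{d-1}U'=\int_0^\rho s^{d-1}f(U(s))\,ds$ gives
\[
\varphi_1:=-U'>0\quad\text{for }\rho>0,\qquad\varphi_1\sim c\rho^{-\alpha-1}\quad\text{as }\rho\to\infty.
\]
Let $\nu_j$ be as in Lemma \ref{lem:carleman}. Then $\nu_0$ is imaginary and nonzero, $\nu_1=|h-1-\alpha|$, and $\nu_1<\nu_2<\cdots$. We choose
\[
\tau\in(0,\nu_1)\quad\text{if }\alpha<h-1,\qquad\tau\in(\nu_1,\nu_2)\quad\text{otherwise}.
\]

A component of degree $j$ in the spherical harmonic expansion of a solution of $A\phi=z\phi$ is a multiple of the solution $\varphi_{j,z}\sim\rho^j$, as $\rho\to0$, of
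\[
\varphi''+\frac{d-1}\rho\varphi'+\Big(V-z-\frac{j(j+d-2)}{\rho^2}\Big)\varphi=0.
\]
Differentiating the equation for $U$ shows that $\varphi_{1,0}$ is a positive multiple of $\varphi_1$. For $j\geq1$ and $z\geq0$, the function $\varphi=\varphi_{j,z}$ satisfies
\[
\big(\rho^{d-1}(\varphi'\varphi_1-\varphi\varphi_1')\big)'=\rho^{d-1}\Big(z+\frac{j(j+d-2)-(d-1)}{\rho^2}\Big)\varphi\varphi_1.
\]
The coefficient on the right is nonnegative. Integrating from the origin, we see that
\begin{equation}\label{eq:comparison}
\varphi_{j,z}/\varphi_1\text{ is positive and nondecreasing for }j\geq1,\ z\geq0.
\end{equation}

\begin{proof}[Proof of (C1) and (C3)]
The function $g_j(s):=e^{hs}\varphi_{j,0}(e^s)$ solves $g_j''=q_j(s)g_j$, where $q_j(s)\to\nu_j^2$ as $s\to\infty$. By Perron's theorem on asymptotically constant linear equations \cite[Chapter IV]{Cop}, the limit $\lambda_j:=\lim_{s\to\infty}s^{-1}\log(|g_j|+|g_j'|)$ exists and equals $\pm\re\nu_j$. Thus $\lambda_0=0$, while the asymptotics of $\varphi_1$ give $\lambda_1=h-1-\alpha$. For $j\geq2$, \eqref{eq:comparison} gives $\lambda_j\geq\lambda_1>-\nu_j$, and so $\lambda_j=\nu_j$.

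Since $\tau\neq|\lambda_j|$, a nonzero solution of $A\phi=0$ of degree $j$ lies in $L^2_{-\ell}$ exactly when $\lambda_j<\tau$, and in $L^2_{\ell-2}$ exactly when $\lambda_j<-\tau$. The latter never happens, so $A$ is injective on $Y$. The former happens only for $j=0$ if $\alpha<h-1$, and for $j\in\{0,1\}$ otherwise. Hence $\dim\cH=m$.

The infimum in Lemma \ref{lem:carleman} is positive, and $\rho^2V\to\mu$. Therefore $\|w\|_Y\leq C\|Aw\|_\ell$ for all $w\in Y$ supported outside a large ball. By a cutoff, the same holds for all $w\in Y$ up to the $H^1$ norm of $w$ on a ball. That term is compact and $A$ is injective, so (C1) follows.

Since $\alpha+1<d/2$, we have $\varphi_1\notin L^2(\R^d)$. By \eqref{eq:comparison}, an eigenfunction with a positive eigenvalue has no component of degree $j\geq1$. The positive eigenvalues are therefore simple, which proves (C3).
\end{proof}

\begin{proof}[Proof of (C2)]
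Here $W=\mu|x|^{-2}$. Since $\re\sqrt\zeta>0$ and $\Phi$ cannot grow exponentially, a component of $\Phi$ of degree $j$ is a multiple of $\rho^{-h}\mathcal K_{\nu_j}(\sqrt\zeta\rho)$, where $\mathcal K_\nu$ is the modified Bessel function of the second kind. If the component is nonzero, then $|x|^{-\ell}\Phi\in L^2$ requires
\[
\int_0^1\rho^{-2\tau}\big|\mathcal K_{\nu_j}(\sqrt\zeta\rho)\big|^2\,\frac{d\rho}\rho<\infty.
\]
As $\rho\to0$, the Bessel function tends to infinity in modulus if $j\geq1$. If $j=0$, it equals $c_+\rho^{\nu_0}+c_-\rho^{-\nu_0}+o(1)$ with $c_\pm\neq0$. In both cases the integral diverges, so $\Phi=0$. This completes the proof of Theorem \ref{thm:radial}.
\end{proof}

\section{Conclusion}

We have shown that infinitely many unstable modes do not prevent the stabilization of a heat equation by finitely many localized actuators. Every real potential bounded by $M\jx^{-2}$ can be stabilized in a suitable weighted space (Theorem \ref{thm:suff}), and no slower decay is allowed among bounded, nonnegative, radially nonincreasing potentials (Theorem \ref{thm:nec}). In the spaces of Theorem \ref{thm:suff}, the least number of actuators equals the number of independent solutions of $A\phi=0$ in the dual space, whatever the number of unstable modes. The decay rate $1/t$ is enough to control nonlinear terms, which gives local stabilization of steady states of infinite Morse index (Theorems \ref{thm:nonlinear} and \ref{thm:radial}).

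Our feedback depends on $V$ and reads the state on all of $\R^d$, and the constants in \eqref{eq:decay} are not explicit. We leave two questions open. Which potentials can be stabilized with finitely many localized actuators in the unweighted space $L^2(\R^d)$? And can one actuator, in a suitable state space, stabilize the radial steady states of $\partial_ty=\Delta y+e^y$ in dimension three?

\end{document}
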